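# The Price of Nestedness for Convex Location Problems on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected facility on a tree network is often built in stages, and each stage must contain the previous one. Rozanov and Tamir proved that this requirement costs nothing under the convex ordered median (COM) objective: optimal subtrees of different lengths can be chosen nested. We study how much of this theorem survives for other convex nondecreasing functions of the customer distances.

For every monotone norm and any two length bounds, there are nested subtrees whose values are within a factor 9/8 of the two optima. The constant is best possible, already for the maximum of the center and a multiple of the median, with unit weights, on a line. On a line, 9/8 can be achieved for all lengths simultaneously. On general trees it cannot, and the best simultaneous factor lies between 1.237 and 1.37.

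We also consider keeping the optimal values and allowing longer facilities. For convex nondecreasing objectives on rooted trees, the best possible length factor is exactly $e$. Without a root no finite factor suffices.

## 1 Introduction

Transit lines, pipelines and cable networks are too large to be modeled as points. Location theory calls them extensive facilities. When the underlying network is a tree such a facility is a subtree, and the tactical problem asks for a subtree of length at most $t$ that minimizes a nondecreasing function of its distances to the customers.

Budgets grow over time, and what has been built is rarely removed. It therefore matters whether an optimal facility for one length can be extended to an optimal facility for a larger one. This is the nestedness property.

Early nestedness results concern special objectives [7, 8, 12, 13]. Rozanov's thesis [10], and the subsequent paper with Tamir [11], prove the property for every COM objective on a tree. This class contains the center, the median and their nonnegative combinations. Section 2 of [10] suggests that convexity of the objective is the main reason for the property. Convexity alone does not usually make optimal solutions monotone in a budget, and the standard sufficient conditions add a lattice assumption [9].

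Our aim is to measure what convexity does give. We find the worst possible loss in value for monotone norms, for two lengths on a tree and for all lengths on a line. For all lengths on a tree we prove the bounds 1.237 and 1.37, and the exact constant remains open. We also find the worst possible loss in length for convex objectives. Every lower bound uses a maximum of finitely many COM functions, with several customers allowed at one node.

The closest quantitative work is on incremental optimization; see [5, 6] and their references. Its general method is to combine optimal solutions whose values grow geometrically. This gives the factor 4, or $e$ in expectation, and these constants are optimal for online bidding [2] and universal sequencing [3]. Our length factor $e$ is a fractional form of the bidding result of [2], and both halves of its proof adapt that result to subtrees. The value factors 9/8 and 1.37 are far below $e$ and need a different argument, which combines a separation theorem with isotonic regression [1]. To our knowledge, no bounds on the loss of nestedness for general norms on trees have appeared before.

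## 2 Examples

In both examples the network is a line, the facility is an interval, and all customers have unit weight. We write $\operatorname{cen}(S)$ for the largest distance from a customer to $S$, and $\operatorname{med}(S)$ for the sum of the distances. For $\gamma\ge0$ the objective $\operatorname{cen}+\gamma\operatorname{med}$ is a COM function, so it has the nestedness property. We replace the sum by a maximum.

### 2.1 A problem in which nestedness costs almost 9/8

**Example 2.1.1** Let $k\ge1$. Place $4k$ customers at $0$, $2k$ customers at $4$, and one customer at $8$. Minimize
$$F(S)=\max\Big\{\operatorname{cen}(S),\ \frac{\operatorname{med}(S)}{k+1}\Big\}$$
for the lengths $0$ and $3$.

**Solution:** The point $0$ has value $8$, and the interval $[1,4]$ has value $4$. Suppose that a point $p$, and an interval of length at most $3$ containing $p$, are both within a factor $\rho$ of the respective optima.

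The interval is at distance at least $5-p$ from the last customer. Also $\operatorname{med}(\{p\})\ge 8(k+1)+(2k-1)p$. Hence
$$4\rho\ge 5-p,\qquad 8\rho\ge 8+\frac{2k-1}{k+1}\,p .$$
Eliminating $p$ gives
$$\rho\ge 1+\frac{2k-1}{16k+4}.$$
Nestedness fails already for $k=1$, and the bound tends to $9/8$ as $k\to\infty$.

### 2.2 A problem in which extra length does not help

**Example 2.2.1** Let $k\ge2$. Place $k+1$ customers at $0$, $k-1$ customers at $1$, and one customer at $k+1$. Minimize
$$F(S)=\max\Big\{\frac{\operatorname{cen}(S)}{k+1},\ \frac{\operatorname{med}(S)}{2k}\Big\}$$
for the lengths $0$ and $t=3/(k+1)$.

**Solution:** Both terms equal $1$ at the point $0$. This point holds a strict majority of the customers, so every other point has a larger median. Thus $0$ is the only optimal point.

The interval $[1-t,1]$ has center $k$ and median $2k-2$, so its value is $k/(k+1)$. An interval that is at least as good must come within distance $k$ of the last customer. If it also contains $0$, its length is at least $1$, which is $(k+1)/3$ times $t$.

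## 3 Definitions

### 3.1 The tactical problem

Let $T$ be a finite tree with positive edge lengths, viewed as a continuum of points. A *subtree* is a nonempty closed connected subset $S$, possibly a single point. Its length is $L(S)$, and its distance from a point $v$ is $\delta(v,S)$. A *line* is a path. The edges of a star are its *legs*, and their common node is its *hub*.

The customers are located at nodes $v_1,\dots,v_n$, not necessarily distinct. Put $\bar\delta(S)=(\delta(v_1,S),\dots,\delta(v_n,S))$. Inequalities between vectors are componentwise.

**Definition 3.1.1** A *convex objective* is a function $F(S)=f(\bar\delta(S))$, where $f:\mathbb R_+^n\to\mathbb R_+$ is continuous, convex and nondecreasing. It is a *norm objective* if $f$ is also positively homogeneous.

**Definition 3.1.2** Fix positive weights $w_1,\dots,w_n$. A *COM objective* is the scalar product of a vector $\lambda_1\ge\dots\ge\lambda_n\ge0$ with the numbers $w_i\delta(v_i,S)$ sorted in nonincreasing order. A *max-COM objective* is the maximum of finitely many COM objectives with the same weights.

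Every max-COM objective is a norm objective, symmetric in the weighted distances. The objectives of Section 2 are of this kind.

The optimal value of the tactical problem is
$$F^*(t)=\min\{F(S): L(S)\le t\}.$$
In the *rooted* problem all subtrees, including those defining $F^*$, must contain a given node. A problem is unrooted unless stated otherwise.

### 3.2 Approximate nestedness

**Definition 3.2.1** A *$(\sigma,\rho)$-plan* for a set of lengths $I\subseteq[0,L(T)]$ is a family of subtrees $S(t)$, $t\in I$, such that $S(t)\subseteq S(t')$ for $t<t'$, and
$$L(S(t))\le\sigma t,\qquad F(S(t))\le\rho F^*(t)\qquad\text{for all }t\in I.$$
The plan is *complete* if $I=[0,L(T)]$.

In these terms, Theorem 6.3.1 of [10] gives a complete $(1,1)$-plan for every COM objective on a tree. The next three theorems are our main results.

**Theorem 3.2.1** *For every norm objective on a tree, any two lengths have a $(1,9/8)$-plan. If the tree is a line, there is a complete $(1,9/8)$-plan. In neither statement can $9/8$ be decreased, even for the maximum of the center and a multiple of the median, with unit weights, on a line.*

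**Theorem 3.2.2** *Every rooted problem with a convex objective has a complete $(e,1)$-plan. For every $\sigma<e$, some max-COM objective on a star rooted at its hub has no complete $(\sigma,1)$-plan. In the unrooted problem no finite $\sigma$ suffices for all instances, even for two lengths on a line with a max-COM objective and unit weights.*

**Theorem 3.2.3** *Every norm objective on a tree has a complete $(1,1.37)$-plan. Some max-COM objective on a star has no complete $(1,1.237)$-plan.*

They are proved in Sections 4, 5 and 6, respectively. By Lemma 8.1.1, a complete plan exists as soon as every finite set of lengths has a plan with the same factors.

### 3.3 Representation of a subtree by arc variables

Puerto and Tamir [8] represent a rooted subtree by edge variables and show that the connectivity constraints can be dropped. We need a version without a root, and use two variables for each edge.

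Let $X$ be the set of arcs, that is, edges with an orientation. For $a\in X$, let $\ell_a$ be the length of its edge. Deleting the interior of this edge leaves two components; let $H_a$ be the one containing the head of $a$. For $y\in\mathbb R_+^X$ define
$$r_v(y)=\sum_{a:\,v\in H_a}\ell_ay_a,\qquad \bar r(y)=(r_{v_1}(y),\dots,r_{v_n}(y)).$$

Whenever finitely many subtrees are given, we first subdivide $T$ so that each is a node or a union of edges. For such a subtree $S$, put $y^S_a=1$ if $S\cap H_a=\emptyset$, and $y^S_a=0$ otherwise. Both variables of an edge in $S$ are zero. For any other edge, exactly the arc pointing away from $S$ has variable one. Therefore
$$\bar r(y^S)=\bar\delta(S),\qquad \ell\cdot y^S=L(T)-L(S).\tag{1}$$

A *chain* is a sequence $y^1\le\dots\le y^m$ in $[0,1]^X$. Every chain can be converted into nested subtrees without loss.

**Lemma 3.3.1** *For every chain there are subtrees $S_1\supseteq\dots\supseteq S_m$ with*
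$$\bar\delta(S_j)\le\bar r(y^j),\qquad L(S_j)\le\max\{0,\ L(T)-\ell\cdot y^j\}.$$
*If a node $v$ has $r_v(y^j)=0$ for all $j$, the subtrees can be chosen to contain $v$.*

**Proof** The last assertion follows from the first by adding a customer at $v$.

Consider a single vector $y\in[0,1]^X$. Let $S$ be a shortest subtree with $\bar\delta(S)\le\bar r(y)$. It exists by compactness (Section 8.1), since $T$ satisfies the constraints. We may assume $L(S)>0$.

Let $p_1,\dots,p_k$ be the leaves of $S$. For each $s$ there is a customer $u_s$ whose nearest point in $S$ is $p_s$, and for which $\delta(u_s,S)=r_{u_s}(y)$. Otherwise a short piece of $S$ at $p_s$ could be removed. The paths from $p_s$ to $u_s$ are pairwise disjoint and meet $S$ only at $p_s$. Hence the subtree $U$ spanned by $u_1,\dots,u_k$ has length
$$L(U)=L(S)+\sum_s r_{u_s}(y).$$
An edge of $U$ has some $u_s$ on each side, so both of its arcs appear in the last sum. Any other edge has one arc that appears, and the variable of its other arc is at most $1$. Thus
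$$\ell\cdot y\le\sum_s r_{u_s}(y)+L(T)-L(U)=L(T)-L(S),$$
as required.

Apply this to each $y^j$, obtaining subtrees $S'_j$. Put $S_1=S'_1$. Let $S_{j+1}=S_j\cap S'_{j+1}$ if this set is nonempty. Otherwise let $S_{j+1}$ be the point of $S_j$ nearest to $S'_{j+1}$. In both cases $L(S_{j+1})\le L(S'_{j+1})$. We claim that for every point $v$,
$$\delta(v,S_{j+1})\le\max\{\delta(v,S_j),\ \delta(v,S'_{j+1})\}.$$

Let $g$ and $g'$ be the points of $S_j$ and $S'_{j+1}$ nearest to $v$. If the two subtrees share a point $z$, then $g$ and $g'$ lie on the path from $v$ to $z$, and the one closer to $z$ belongs to both subtrees. If the subtrees are disjoint, then $S_{j+1}$ lies on the path from $g$ to $g'$, and the distance from $v$ along a path is largest at an endpoint. This proves the claim. Since $\bar r(y^j)\le\bar r(y^{j+1})$, the lemma follows by induction. ∎

## 4 Two Lengths, and the Problem on the Line

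### 4.1 Proof guidelines

We assign a multiplier to each length constraint and each value constraint. It then suffices to find a chain that preserves one weighted sum of lengths and has a small weighted sum of values. Isotonic regression, applied separately on each arc, produces such a chain. What remains is an inequality about three sequences of numbers, in which neither the tree nor the norm appears. We prove it for two lengths in Section 4.3, and for any number of lengths in Section 6.2.

### 4.2 Reduction to a numerical inequality

Call three sequences of positive numbers $\beta_s,\nu_s,c_s$, $1\le s\le m$, *admissible* if $c_1\le\dots\le c_m$. Put
$$V=\sum_s\beta_s\nu_sc_s.$$
For a partition $\mathcal B$ of $\{1,\dots,m\}$ into consecutive blocks $B_1,\dots,B_k$, listed in increasing order, define
$$b_i=\sum_{s\in B_i}\beta_s,\qquad P_i=\sum_{s\in B_i}\beta_s\nu_s,\qquad C_i=\sum_{s\in B_i}\beta_sc_s,$$
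$$K(\mathcal B)=\sum_{1\le i\le j\le k}\frac{P_jC_i}{b_i+\dots+b_j}.\tag{2}$$

For a norm objective put $N(y)=f(\bar r(y))$. This function is continuous, nondecreasing, positively homogeneous and subadditive on $\mathbb R_+^X$.

**Lemma 4.2.1** *Let $\beta,\nu,c$ be admissible, and let $d^1,\dots,d^m\in[0,1]^X$ satisfy $N(d^s)\le c_s$. For every partition $\mathcal B$ there is a chain with*
$$\sum_s\beta_sy^s=\sum_s\beta_sd^s,\qquad \sum_s\beta_s\nu_sN(y^s)\le K(\mathcal B).$$

**Proof** Let $z^i=b_i^{-1}\sum_{s\in B_i}\beta_sd^s$. Then $z^i\in[0,1]^X$ and $N(z^i)\le C_i/b_i$.

Fix an arc $a$, and consider the points
$$G_j=\Big(\sum_{i\le j}b_i,\ \sum_{i\le j}b_iz^i_a\Big),\qquad j=0,\dots,k.$$
Let $\hat z^j_a$ be the slope of their lower convex hull between the abscissas of $G_{j-1}$ and $G_j$. This is the usual construction of the isotonic regression [1]. The slopes are nondecreasing in $j$. They lie in $[0,1]$, being averages of the numbers $z^i_a$. The hull joins $G_0$ to $G_k$, so $\sum_jb_j\hat z^j_a=\sum_jb_jz^j_a$.

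Suppose that the hull segment defining $\hat z^j_a$ starts at $G_{h-1}$, where $h\le j$. The point $G_j$ lies on or above this segment, so
$$\hat z^j_a\le\frac{\sum_{i=h}^jb_iz^i_a}{b_h+\dots+b_j}\le\sum_{i=1}^j\frac{b_i}{b_i+\dots+b_j}\,z^i_a .$$
The coefficients on the right do not depend on $a$. Consequently
$$N(\hat z^j)\le\sum_{i=1}^j\frac{C_i}{b_i+\dots+b_j}.$$
Setting $y^s=\hat z^j$ for $s\in B_j$ gives the chain. ∎

**Lemma 4.2.2** *Suppose that all admissible sequences with $m$ terms have a partition with $K(\mathcal B)\le\rho V$. Then, for every norm objective on a tree, any $m$ lengths have a $(1,\rho)$-plan.*

**Proof** Order the lengths as $t_1>\dots>t_m$ and choose optimal subtrees $S_s^*$. Put $d^s=y^{S^*_s}$ and $c_s=F^*(t_s)$. Then $N(d^s)=c_s$ by (1), and $0\le c_1\le\dots\le c_m$.

The chains form a compact convex set. On it consider the $2m$ continuous convex functions
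$$\ell\cdot(d^s-y^s),\qquad N(y^s)-\rho c_s\qquad(s=1,\dots,m).$$
If some chain makes all of them nonpositive, then (1) and Lemma 3.3.1 give the plan.

Otherwise, by the minimax theorem, some nonnegative combination of these functions has a positive minimum over all chains. The functions are bounded. The minimum therefore stays positive if we add a sufficiently small positive constant to every multiplier and every $c_s$. Write the new multipliers as $\beta_s$ and $\beta_s\nu_s$. The sequences $\beta,\nu,c$ are now admissible, $N(d^s)\le c_s$, and every chain satisfies
$$\ell\cdot\sum_s\beta_s(d^s-y^s)+\sum_s\beta_s\nu_sN(y^s)>\rho V.$$
This contradicts Lemma 4.2.1 for a partition with $K(\mathcal B)\le\rho V$. ∎

### 4.3 Proof of Theorem 3.2.1

The lower bound is Example 2.1.1.

*Two lengths on a tree.* We check the hypothesis of Lemma 4.2.2 for $m=2$. Put
$$h=\frac{\beta_1\beta_2}{\beta_1+\beta_2},\qquad A=(\nu_1-\nu_2)(c_2-c_1),\qquad B=\nu_2c_1.$$
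The partition with one block has $K=V+hA$, and the partition with two blocks has $K=V+hB$. If $A\le0$ we are done. Otherwise both factors of $A$ are positive, and
$$\nu_1c_2\ge2\sqrt{(\nu_1-\nu_2)\nu_2}\cdot2\sqrt{(c_2-c_1)c_1}=4\sqrt{AB}.$$
Since $\sqrt{\beta_1\beta_2}\ge2h$, we obtain
$$V\ge2\sqrt{\beta_1\beta_2}\,\sqrt{\nu_1c_2\,B}\ \ge\ 4h\sqrt{4B\sqrt{AB}}\ \ge\ 8h\min\{A,B\}.$$
One of the two partitions therefore has $K\le\frac98V$.

*All lengths on a line.* Identify $T$ with $[0,L(T)]$. Consider the intervals in $T$ of length exactly $t$ and value at most $\frac98F^*(t)$. For fixed length, $F$ is a continuous convex function of the midpoint. So the midpoints of these intervals form a nonempty closed interval $[\mu^-_t,\mu^+_t]$.

Take a $(1,9/8)$-plan for two lengths $s$ and $t$. Enlarge its outer interval to the full permitted length, and then enlarge the inner one inside it in the same way. The values do not increase, and the midpoints differ by at most $|s-t|/2$. Hence
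$$\mu^-_s-|s-t|/2\le\mu^+_t\qquad\text{for all }s,t.$$
As in the classical formula for Lipschitz extension, put
$$\mu(t)=\sup_s\big(\mu^-_s-|s-t|/2\big).$$
Then $\mu^-_t\le\mu(t)\le\mu^+_t$, and $|\mu(t)-\mu(t')|\le|t-t'|/2$. The intervals $[\mu(t)-t/2,\ \mu(t)+t/2]$ are therefore nested, and they form a complete $(1,9/8)$-plan. ∎

## 5 Extra Length in the Rooted Problem

### 5.1 Proof guidelines

This section proves Theorem 3.2.2. Its last assertion is Example 2.2.1. For the upper bound we average optimal subtrees with the density $du/u$, as in randomized bidding [2]. For the lower bound we construct an objective that forces every plan to act as a fractional bidding strategy.

### 5.2 The upper bound

The root alone is optimal for length $0$ and lies in every rooted subtree. So it suffices to treat finitely many positive lengths $t_1<\dots<t_m$, with optimal rooted subtrees $S^*_j$.

We use only the arcs pointing away from the root, and set all other variables to zero. Then $r_v(y)=0$ at the root $v$. There is one remaining arc for each edge; let $\mathbf 1$ be the all-ones vector on these arcs.

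With $t_{m+1}=\infty$, put $x(u)=\mathbf 1-y^{S^*_j}$ for $t_j\le u<t_{j+1}$, and $x(u)=0$ for $u<t_1$. By (1), $\ell\cdot x(u)\le u$. Define
$$y^j=\mathbf 1-\min\Big\{\mathbf 1,\ \int_0^{et_j}x(u)\,\frac{du}u\Big\}.$$
Then $y^m\le\dots\le y^1$ and $L(T)-\ell\cdot y^j\le et_j$.

The measure $du/u$ has mass one on $[t_j,et_j]$, so
$$y^j\le\int_{t_j}^{et_j}(\mathbf 1-x(u))\,\frac{du}u .$$
The right side is a convex combination of the vectors $y^{S^*_i}$ with $i\ge j$. Since $f$ is convex and nondecreasing, $f(\bar r(y^j))\le F^*(t_j)$. Lemma 3.3.1 now gives a rooted $(e,1)$-plan.

### 5.3 The lower bound

Fix positive integers $k,m$ and $0<\varepsilon<1/3$. Put
$$g=1+1/k,\qquad p=g^k,\qquad t_j=g^j\quad(1\le j\le m).$$
Take a star rooted at its hub. Its legs $1,\dots,m$ have lengths $t_1,\dots,t_m$, and one more leg, numbered $0$, has length $e\,m\,t_m/\varepsilon^{m+1}$.

For a rooted subtree let $x_i$ be the fraction of leg $i$ that it covers. For $1\le j\le m$ define
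$$\begin{aligned}
Q_j&=\varepsilon^j\sum_{i=j}^m(1-x_i)+\big(m-\varepsilon^j(m-j)\big)(1-x_0)\\
&=m+\varepsilon^j\Big(1-\sum_{i=j}^mx_i\Big)-\big(m-\varepsilon^j(m-j)\big)x_0 .
\end{aligned}$$
By the first line, $Q_j$ is a nonnegative linear combination of the distances to the leaves. Lemma 8.2.1 gives a max-COM objective $F$ such that, on rooted subtrees,
$$\max_jQ_j\le F\le\max_jQ_j+\varepsilon^{m+1}.$$
The subtree consisting of leg $j$ has $Q_i=m$ for $i\le j$, and $Q_i=m+\varepsilon^i$ for $i>j$. Hence $F^*(t_j)\le m+2\varepsilon^{j+1}$.

Suppose there is a $(\sigma,1)$-plan for $t_1,\dots,t_m$ with $\sigma\le e$. Let $x^j_i$ be the fractions covered by $S(t_j)$. The length of leg $0$ ensures that $mx^j_0\le\varepsilon^{m+1}$. The inequality $Q_j\le F^*(t_j)$ therefore gives
$$\sum_{i=j}^m x^j_i\ge1-3\varepsilon.\tag{3}$$

For $1\le i\le m$ put $\xi_i=x^i_i\in[0,1]$. By nestedness, $x^j_i\ge\xi_i$ when $i<j$, and $x^j_i\le\xi_i$ when $i\ge j$. Divide the length constraint by $t_j$ and use (3):
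$$\sigma\ \ge\ \sum_{i=1}^mg^{i-j}x^j_i\ \ge\ p(1-3\varepsilon)+\sum_{i=1}^{j-1}g^{i-j}\xi_i-\sum_{i=j}^m\max\{p-g^{i-j},0\}\,\xi_i .$$
Sum over $j$. The positive coefficients of $\xi_i$ add up to $k(1-g^{i-m})$. The negative ones add up, in absolute value, to at most
$$\sum_{s=0}^{k-1}(p-g^s)=kp-k(p-1)=k.$$
So the total coefficient of $\xi_i$ is at least $-kg^{i-m}$. Since $\sum_{i=1}^mg^{i-m}\le k+1$,
$$\sigma\ge\Big(1+\frac1k\Big)^k(1-3\varepsilon)-\frac{k(k+1)}m .$$
Taking $k$ large, $\varepsilon$ small and then $m$ large brings the right side arbitrarily close to $e$. This completes the proof of Theorem 3.2.2. ∎

## 6 All Lengths in the General (Unrooted) Tree Problem

### 6.1 Proof guidelines

This section proves Theorem 3.2.3. Large blocks make the diagonal terms of (2) large, and small blocks make the remaining terms large. We balance the two by cutting the sequence $\ln(c_s/\nu_s)$ along a randomly shifted grid.

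For the lower bound, take all $b_i$ equal. The coefficients in the proof of Lemma 4.2.1 are then $1,\frac12,\frac13,\dots$. We construct a star on which every plan pays for these coefficients.

### 6.2 The upper bound

By Lemmas 4.2.2 and 8.1.1, the first assertion of Theorem 3.2.3 follows from the next lemma.

**Lemma 6.2.1** *All admissible sequences have a partition with*
$$K(\mathcal B)\le\frac35\Big(1+\frac{45}{28\ln(7/2)}\Big)V<1.37\,V.$$

**Proof** Suppose $\nu_s\le\nu_{s+1}$ for some $s$. Merge the two indices into one of weight $\beta_s+\beta_{s+1}$, whose values of $\nu$ and $c$ are the $\beta$-weighted averages. The sequences remain admissible, and $V$ decreases by
$$\frac{\beta_s\beta_{s+1}}{\beta_s+\beta_{s+1}}(\nu_{s+1}-\nu_s)(c_{s+1}-c_s)\ge0.$$
Each partition of the shorter sequences gives a partition of the original ones with the same $K$. We may therefore assume that $\nu$ is decreasing.

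Write $\nu_s=g_se^{-\tau_s}$ and $c_s=g_se^{\tau_s}$, where $g_s=\sqrt{\nu_sc_s}$. Then $\tau_s$ is increasing and $V=\sum_s\beta_sg_s^2$.

Let $H=\ln(7/2)$ and choose $U$ uniformly in $[0,H)$. For $i\in\mathbb Z$ put $\mu_i=U+iH$ and
$$B_i=\{s:\ -H/2\le\tau_s-\mu_i<H/2\}.$$
The nonempty sets $B_i$ form a partition $\mathcal B$ into consecutive blocks. For these blocks put
$$p_i=\frac{e^{\mu_i}P_i}{\sqrt{b_i}},\qquad q_i=\frac{e^{-\mu_i}C_i}{\sqrt{b_i}}.$$
For an empty $B_i$ put $b_i=p_i=q_i=0$.

The diagonal terms of (2) are $p_iq_i$. For $i<j$ the denominator is at least $2\sqrt{b_ib_j}$, so the term is at most
$$\tfrac12(2/7)^{j-i}p_jq_i\le\tfrac14(2/7)^{j-i}(p_j^2+q_i^2).$$
Since $\sum_{h\ge1}(2/7)^h=2/5$,
$$K(\mathcal B)\le\sum_i\Big(p_iq_i+\frac{p_i^2+q_i^2}{10}\Big)\le\frac3{10}\sum_i(p_i+q_i)^2 .$$
In the last inequality the $i$-th terms differ by $(p_i-q_i)^2/5$. By the Cauchy–Schwarz inequality, for a nonempty block,
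$$(p_i+q_i)^2=\frac4{b_i}\Big(\sum_{s\in B_i}\beta_sg_s\cosh(\tau_s-\mu_i)\Big)^2\le4\sum_{s\in B_i}\beta_sg_s^2\cosh^2(\tau_s-\mu_i).$$

For fixed $s$, the offset $\tau_s-\mu_i$ in the block containing $s$ is uniform on $[-H/2,H/2)$. The mean of $\cosh^2$ on this interval is $\frac12(1+\frac{\sinh H}{H})$, and $\sinh H=45/28$. Hence
$$\mathbb E\,K(\mathcal B)\le\frac35\Big(1+\frac{45}{28H}\Big)V=1.3697\ldots\cdot V .$$
Some value of $U$ gives the required partition. ∎

### 6.3 The lower bound

Let $q=14/5$ and
$$R=\sum_{s\ge0}\frac{q^{-s}}{s+1}=\frac{14}5\ln\frac{14}9=1.2371\ldots$$
The number $q$ is chosen so that
$$R+\frac q{q-1}=2.792\ldots<q.\tag{4}$$

Fix $m\ge2$. In this section vectors are indexed by the pairs $(i,k)$ with $1\le i\le k\le m$, and $|z|$ denotes the sum of the components of $z$. Put
$$l_{ik}=\frac{q^{i-k}}{k-i+1}.$$
Then $\sum_kl_{ik}\le R$ for each $i$, and $|l|/m\to R$ as $m\to\infty$. For $1\le j,u\le m$ define
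$$Q_j(z)=\sum_{j<i\le k}z_{ik}+\sum_{i\le j}(j-i+1)z_{ij},\qquad
z^u_{ik}=\begin{cases}l_{ik}&\text{if }i=u\text{ or }k<u,\\0&\text{otherwise.}\end{cases}$$
The vectors $z^u$ will be the parts of the star left uncovered by $m$ good facilities that are not nested.

**Lemma 6.3.1** *For all $j,u$ we have $Q_j(z^u)\le q^{u-j}$. Moreover, $|z^1|<\dots<|z^m|<|l|$.*

**Proof** If $u\le j$, the only nonzero term of $Q_j(z^u)$ is $(j-u+1)l_{uj}=q^{u-j}$.

If $u>j$, only indices $j<i\le u$ contribute to the first sum, which is thus at most $(u-j)R$. The second sum is at most $q/(q-1)$. By (4), their total is at most $(u-j)q\le q^{u-j}$.

Finally, for $u<m$,
$$|z^{u+1}|-|z^u|=\sum_{i\le u}l_{iu}-l_{um}\ge1-l_{um}>0,$$
and $|l|-|z^m|=\sum_{i<m}l_{im}>0$. ∎

**Lemma 6.3.2** *If $0\le y^1\le\dots\le y^m\le l$ and $|y^u|\ge|z^u|$ for all $u$, then $\sum_jQ_j(y^j)\ge|l|$.*

**Proof** For each pair $(i,k)$,
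$$\sum_uz^u_{ik}=l_{ik}+(m-k)l_{ik},$$
$$\sum_uy^u_{ik}\le\sum_{j<i}y^j_{ik}+(k-i+1)y^k_{ik}+(m-k)l_{ik}.$$
Sum over all pairs and use $\sum_u|y^u|\ge\sum_u|z^u|$. The terms $(m-k)l_{ik}$ cancel, and we obtain
$$|l|\le\sum_{i\le k}\Big(\sum_{j<i}y^j_{ik}+(k-i+1)y^k_{ik}\Big)=\sum_jQ_j(y^j).\qquad∎$$

**Proof of the second assertion of Theorem 3.2.3** Put $t_u=|l|-|z^u|$, so that $t_1>\dots>t_m>0$. Choose an integer $M\ge1/t_m$. Form a star with a group of $M$ legs of length $l_{ik}/M$ for each pair $(i,k)$. Its total length is $|l|$, and no leg is longer than $t_m$.

For a subtree $S$, let $\Delta_{ik}(S)$ be the sum of its distances to the leaves of group $(i,k)$. Given $\varepsilon>0$, Lemma 8.2.1 provides a max-COM objective with
$$F(S)\ge\max_jq^jQ_j(\Delta(S))$$
for all $S$, and with a difference of at most $\varepsilon$ when $S$ contains the hub.

Let $S$ be the union of the groups with $z^u_{ik}=0$. It has length $t_u$ and $\Delta(S)=z^u$. By Lemma 6.3.1, $F^*(t_u)\le q^u+\varepsilon$.

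Now take a $(1,\rho)$-plan for $t_1,\dots,t_m$. Define $y^u$ in the same way as $\Delta(S(t_u))$, but truncate each distance at the length of its leg. Nestedness gives $0\le y^1\le\dots\le y^m\le l$.

If $S(t_u)$ contains the hub, then $|y^u|=|l|-L(S(t_u))$. If it does not, it lies in a single leg, and every other leg contributes its whole length to $|y^u|$. In both cases $|y^u|\ge|l|-t_u=|z^u|$. Lemma 6.3.2 yields
$$|l|\le\sum_jQ_j(y^j)\le\sum_jq^{-j}F(S(t_j))\le\rho\,m(1+\varepsilon).$$
Since $|l|/m\to R>1.237$, a large $m$ and a small $\varepsilon$ force $\rho>1.237$. ∎

For $m=3$ this construction has $|l|/m=1.133\ldots>9/8$. Three lengths on a star can thus cost more than all lengths on a line.

## 8 Appendices

### 8.1 From finitely many lengths to a complete plan

The nonempty closed connected subsets of a compact metric space form a compact space in the Hausdorff metric [4]. For $T$ this is the space $\mathcal S$ of subtrees. Inclusion is a closed relation on $\mathcal S$, and $\bar\delta$ and $F$ are continuous. The length $L$ is also continuous, since the $\varepsilon$-neighborhood of a subtree adds at most $2\varepsilon$ to its length in each edge.

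**Lemma 8.1.1** *In the rooted or unrooted problem with a convex objective, if every finite set of lengths has a $(\sigma,\rho)$-plan, then there is a complete $(\sigma,\rho)$-plan.*

**Proof** The product $\mathcal S^{[0,L(T)]}$ is compact by Tychonoff's theorem. Each condition on a plan defines a closed subset and involves at most two lengths. Any finitely many of these closed sets have a common point by hypothesis. Hence all of them have a common point. ∎

### 8.2 Maxima of linear functions on a star

**Lemma 8.2.1** *Let $T$ be a star with legs of lengths $l_1,\dots,l_k$, and let $\delta_x(S)$ be the distance from the leaf of leg $x$ to $S$. Let*
$$Q(S)=\max_j\sum_xa_{jx}\delta_x(S)$$
*be a maximum of finitely many terms, with all $a_{jx}\ge0$. For every $\varepsilon>0$ there are weighted customers at the leaves and a max-COM objective $F$ such that $F(S)\ge Q(S)$ for every subtree, and $F(S)\le Q(S)+\varepsilon$ for every subtree containing the hub.*

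**Proof** Let $0<\eta<1$. Place $n_x$ customers of weight $w_x=\eta^x/l_x$ at leaf $x$. Let the vector $\lambda^j$ consist of $k$ consecutive runs, where run $x$ has $n_x$ entries equal to
$$\frac{a_{jx}+\eta}{n_xw_x}.$$
Choose $n_1,n_2,\dots,n_k$ successively so large that every $\lambda^j$ is nonincreasing. Let $F$ be the maximum of the corresponding COM objectives.

By the rearrangement inequality, a COM value is the largest value obtained by matching its coefficients to the customers. Matching run $x$ to the customers at leaf $x$ shows that $F\ge Q$.

If $S$ contains the hub, then $\delta_x(S)\le l_x$. Increase each $\delta_x(S)$ to $\max\{\delta_x(S),\eta l_x\}$. The weighted distances at leaf $x$ then lie in $[\eta^{x+1},\eta^x]$, so they are sorted by $x$. By monotonicity,
$$F(S)\le\max_j\sum_x(a_{jx}+\eta)\big(\delta_x(S)+\eta l_x\big).$$
For sufficiently small $\eta$ this is at most $Q(S)+\varepsilon$ for all such $S$. ∎
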